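\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\bE}{\bar{\mathsf{E}}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\bP}{\bar{\mathsf{P}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Asymptotic Optimality of Sequential Decentralized Estimation
without Renewal Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the estimation of a scalar parameter by a sensor network whose
Fisher information is random. Yilmaz and Wang showed that level-triggered,
quantized reports from the sensors suffice to attain the limit law of the
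centralized maximum likelihood estimator. Their proof uses several limit
theorems of renewal theory, including one for non-identically distributed
variables. We give a short, self-contained proof that uses none of them. It
rests on counting messages: each message uses up one threshold of the total
variation of the process it describes. The count yields one non-asymptotic
error bound, which applies to both the observed Fisher information and the
observed correlation. Asymptotic unbiasedness, consistency and asymptotic
optimality follow under the original rate conditions, conditionally on the
channel gains. The parameter need not be nonzero, and the quantizer ranges may
grow with the number of bits, as Rayleigh fading requires.
\end{abstract}

\section{Introduction}

In decentralized estimation, sensors with little energy and bandwidth describe
their observations to a fusion center (FC) in occasional short messages. With
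level-triggered sampling, a sensor transmits only when a local statistic has
moved by a set threshold since its last message. In discrete time the statistic
overshoots the threshold, and the FC learns the overshoot only approximately.
The task of the analysis is to show that these errors accumulate slowly.

Level-triggered sampling has been studied for detection, e.g.,
\cite{FM11,YMW13,LLWL}, and for estimation, e.g., \cite{YW,F12,F13,YMW16}.
Fellouris \cite{F12} proved asymptotic optimality for sensors that observe
continuous paths, where there is no overshoot, and also treated discretely
sampled Brownian motions. Yilmaz and Wang \cite{YW} treated discrete time with
random channel gains and quantized overshoots. A scheme for vector parameters
appears in \cite{YMW16}.

The main result of \cite{YW} is its Theorem 7, the asymptotic optimality of the
estimator called LT-dsDMLE. Its companion, Theorem 6, gives asymptotic
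unbiasedness and consistency. The proofs use the strong law for renewal
processes, the renewal--reward theorem \cite{Ross}, and Smith's law of large
numbers and renewal theorem for non-identically distributed variables
\cite{Smith}. Such theorems concern one fixed sampling process, whereas here the
thresholds change with the target accuracy. Renewal theorems for growing
thresholds were later developed in \cite{F13}, under moment conditions, and
applied to different estimators. We know of no other proof of the theorem of
\cite{YW}.

We show that the asymptotic rate of the messages is never needed. It is enough
to bound their number on every sample path, and two such bounds are immediate.
The number of messages is at most the total variation divided by the threshold.
Before the FC stops, the number of Fisher information messages is also less than
the target information divided by the threshold. The whole proof is in
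Appendices A--D.

The individual devices have precedents. Bounding accumulated overshoots by
Wald's identity with one extra message is due to Fellouris and Moustakides
\cite[Eq.~(43) and Lemma~4]{FM11}; see also \cite{YMW13}. Our decomposition of
the estimation error is that of \cite[Eq.~(3.20)]{F12} and
\cite[Appendix~H]{YW}. The link between message rate and total variation is
familiar in send-on-delta sampling \cite{Mis}. Absolute increments also appear
in \cite[Appendix~J]{YW}, where they drive an auxiliary sampler that is analyzed
by Smith's theorem.\footnote{Passages suppressed in the \LaTeX{} source of
\cite{YW} also try Wald's identity, and a message count for bounded increments.}
Our contribution is to show that these devices, with a direct bound on the mean
stopping time, replace all of the renewal analysis. Each is proved below.

We write $\Delta Z_t\triangleq Z_t-Z_{t-1}$ for the increments of a process and
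$\Phi$ for the standard normal distribution function. Limits and the symbols
$o$, $O$, $\omega$ refer to the target information $\cI\to\infty$, and
$f=\omega(g)$ means $f/g\to\infty$.

Section~\ref{sec:prob} gives the model and the properties to be proved.
Sections~\ref{sec:cen} and~\ref{sec:dec} describe the centralized and
decentralized estimators. The results are stated in Section~\ref{sec:perf},
Section~\ref{sec:conc} concludes, and the appendices contain the proofs.

\section{Problem Formulation and Background}
\label{sec:prob}

At each time $t=1,2,\ldots$, sensor $k\in\{1,\ldots,K\}$ observes a complex gain
$h_t^k$ and the sample
\[
  y_t^k=xh_t^k+w_t^k .
\]
The noise variables $w_t^k\sim\cN_c(0,\sigma_k^2)$ are mutually independent. The
vectors $(h_t^1,\ldots,h_t^K)$ are independent and identically distributed
(i.i.d.) over time and independent of the noise. Random gains model fading
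channels, and constant gains model additive white Gaussian noise (AWGN)
channels. We assume throughout that $0<|h_t^k|<\infty$, which is condition (A2)
of \cite{YW}. We do not need its condition (A1), that $\Re(x)$ and $\Im(x)$ be
nonzero.

As in \cite{YW}, we estimate $\Re(x)$ and from now on denote it by $x$. For the
imaginary part, replace $\Re$ by $\Im$ below. Given the gains, the Fisher
information at time $t$ is
\[
  U_t\triangleq\sum_{k=1}^K U_t^k,\qquad
  U_t^k\triangleq\sum_{\tau=1}^t\frac{2|h_\tau^k|^2}{\sigma_k^2}.
\]
The model is fixed, while thresholds and quantizers may depend on $\cI$.

Let $\cF_t$ be the $\sigma$-field of all gains and noise up to time $t$, and let
$\cH$ be that of the entire gain sequence. We write $\bE$ and $\bP$ for
expectation and probability given $\cH$. Each scheme stops at a stopping time
$T$ of the gains and outputs an estimate $\tilde x$. The estimate does not
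involve gains after time $T$. Conditioning it on $\cH$ is therefore the same as
conditioning it on the gains up to $T$, as is done in \cite{YW}.

With $W\triangleq\sqrt{U_T}\,(\tilde x-x)$, the two properties of interest are
\begin{gather}
  \bE|\tilde x-x|\to0, \tag{C}\label{eq:C}\\
  \sup_{s\in\mathbb R}\big|\bP(W\le s)-\Phi(s)\big|\to0. \tag{O}\label{eq:O}
\end{gather}
Property \eqref{eq:C} implies conditional asymptotic unbiasedness and
consistency. Property \eqref{eq:O} is conditional asymptotic optimality. The
left-hand sides depend on the gains, and we take both limits in $L^1$. They
therefore hold in probability, and they imply the unconditional statements
$\E|\tilde x-x|\to0$ and $W\overset{d}{\to}\cN(0,1)$. An almost sure version is
given in Proposition~\ref{prop:as}.

\section{Optimal Centralized Estimator}
\label{sec:cen}

With all the data, the maximum likelihood estimator is $V_t/U_t$, where
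\[
  V_t\triangleq\sum_{k=1}^K V_t^k,\qquad
  V_t^k\triangleq\sum_{\tau=1}^t
  \frac{2\Re\big((h_\tau^k)^*y_\tau^k\big)}{\sigma_k^2}
\]
is the observed correlation. Given $\cH$, the increments $\Delta V_t^k$ are
independent with laws $\cN(x\Delta U_t^k,\Delta U_t^k)$. A finite stopping time
$T\ge1$ of the gains is a constant given $\cH$. Hence
\begin{equation}
\label{eq:G}
  V_T=xU_T+\sqrt{U_T}\,G,\qquad\text{where } G\sim\cN(0,1)\text{ given }\cH .
\end{equation}
The first lemma says how well $U_T$ and $V_T$ must be known for this exact
normality to survive in the limit.

\begin{lem}
\label{lem:ratio}
Let $T\ge1$ be a finite stopping time of the gains, and let $\tilde U\ge\cI$ and
$\tilde V$ be random variables. Put $\tilde x\triangleq\tilde V/\tilde U$ and
$D\triangleq|\tilde U-U_T|+|\tilde V-V_T|$. If $\E[D]=o(\cI)$, then \eqref{eq:C}
holds. If $\E[D]=o(\sqrt{\cI})$, then \eqref{eq:O} holds.
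\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Decentralized Estimators}
\label{sec:dec}

The estimators in this section are those of \cite{YW}. We first describe the
sampler, for a real process $Z$ with $Z_0=0$ and a threshold $d>0$. Starting
from $t_0\triangleq0$, let
\[
  t_n\triangleq\min\{t>t_{n-1}:|Z_t-Z_{t_{n-1}}|\ge d\},\qquad
  z_n\triangleq Z_{t_n}-Z_{t_{n-1}} .
\]
A range $[0,L]$ is divided into equal cells, and the overshoot $|z_n|-d$ is
rounded to the nearest cell midpoint $\tilde q_n$. At time $t_n$ the FC receives
$\tilde z_n\triangleq\operatorname{sign}(z_n)(d+\tilde q_n)$. Define
\[
  N_t\triangleq\max\{n:t_n\le t\},\qquad
  \tilde Z_t\triangleq\sum_{n=1}^{N_t}\tilde z_n,\qquad
  \delta_n\triangleq|\tilde z_n-z_n| .
\]
The part of $Z_t$ not yet reported is smaller than $d$ in absolute value. Also,
the $z_n$ are increments over disjoint time intervals, and $|z_n|\ge d$. So on
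every path
\begin{equation}
\label{eq:path}
  |\tilde Z_t-Z_t|\le d+\sum_{n=1}^{N_t}\delta_n,
  \qquad
  d\,N_t\le\sum_{\tau=1}^t|\Delta Z_\tau| .
\end{equation}
Either $t_1=1$ or $|Z_1|<d$, so we also have
\begin{equation}
\label{eq:first}
  |Z_1|\le|z_1|\le d+L+\delta_1 .
\end{equation}

Now let $Z$ be $U^k$ or $V^k$. Its increments are i.i.d.\ and exceed some
$\eta>0$ with positive probability. Arbitrarily long runs of such increments
occur almost surely, so every $t_n$ is finite. On the event
$\{t_{n-1}=s\}\in\cF_s$, the error $\delta_n$ is computed from the data after
time $s$ just as $\delta_1$ is computed from the data after time $0$. Thus
\begin{equation}
\label{eq:restart}
  \delta_n\text{ is independent of }\cF_{t_{n-1}}
  \text{ and has the law of }\delta_1 .
\end{equation}

For $U^k$ the threshold is $e_k$, and $r_U$ bits index $2^{r_U}$ cells of
$[0,\theta_k]$. For $V^k$ the threshold is $d_k$, and $r_V$ bits carry the sign
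and one of $2^{r_V-1}$ cells of $[0,\phi_k]$. We denote the errors by
$\delta_n^{U,k}$ and $\delta_n^{V,k}$. As part of the definition of the
estimators, \cite[Section~IV]{YW} requires their means to be below
$\theta_k2^{-r_U-1}$ and $\phi_k2^{-r_V}$, the latter conditionally on the
gains. Its analysis treats $\theta_k$ and $\phi_k$ as constants. We assume only
that, for the processes a scheme samples,
\begin{equation}
\tag{Q}\label{eq:Q}
  \E\big[\delta_1^{U,k}\big]\le\alpha\triangleq C2^{-\gamma r_U},\qquad
  \E\big[\delta_1^{V,k}\big]\le\beta\triangleq C2^{-\gamma r_V},
\end{equation}
with constants $C,\gamma>0$. The requirement of \cite{YW} implies \eqref{eq:Q}
with $\gamma=1$.

\subsection{AWGN Channels}

The FC knows $U_t=tU_1$, stops at $T=\lceil\cI/U_1\rceil$, and outputs
$\tilde x=\sum_k\tilde V_T^k/U_T$. In LT-DMLE, $\tilde V_T^k$ comes from the
sampler above. In DMLE it is a single report of $R_k$ bits, sent at time $T$.
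The design rule of \cite{YW} for such a report implies, again with $\gamma=1$,
\begin{equation}
\label{eq:once}
  \E|\tilde V_T^k-V_T^k|\le C2^{-\gamma R_k}\,\E[T].
\end{equation}

\subsection{Fading Channels}

Each sensor applies the sampler to $U^k$. The FC forms
$\tilde U_t\triangleq\sum_k\tilde U_t^k$ and uses
\begin{equation}
\label{eq:stop}
  T\triangleq\min\{t:\tilde U_t\ge\cI\},\qquad
  \tilde x\triangleq\frac{\sum_k\tilde V_T^k}{\tilde U_T}.
\end{equation}
In LT-dsDMLE the sampler is applied to $V^k$ as well. In LT-sDMLE,
$\tilde V_T^k$ is a single report satisfying \eqref{eq:once}.

\section{Performance Analysis}
\label{sec:perf}

One inequality controls every sampled process.

\begin{lem}
\label{lem:track}
Let $Z$ be adapted to $\{\cF_t\}$ and have finite sampling times. Suppose that
$\E\big[|\Delta Z_t|\mid\cF_{t-1}\big]\le\mu$ and
$\E[\delta_n\mid\cF_{t_{n-1}}]\le\varepsilon$ for all $t$ and $n$. Then every
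finite stopping time $T$ satisfies
\[
  \E|\tilde Z_T-Z_T|\le d+\varepsilon+\frac{\mu\varepsilon}{d}\,\E[T].
\]
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

By \eqref{eq:restart} and \eqref{eq:Q}, the lemma applies to $U^k$ with
$\varepsilon=\alpha$ and to $V^k$ with $\varepsilon=\beta$. In both cases
$\varepsilon\le C$, and we may take $\mu=\E|Z_1|$. This mean does not depend on
$\cI$, and it is finite by \eqref{eq:first}.

The rate conditions of \cite{YW} enter only through the following calculation
for a threshold $d$ and a number of bits $r$:
\begin{equation}
\label{eq:rate}
  d+\frac{\cI\,2^{-\gamma r}}{d}=
  \begin{cases}
    o(\cI) & \text{if } d\to\infty \text{ and } d=o(\cI),\\
    o(\sqrt{\cI}) & \text{if } d=o(\sqrt{\cI}) \text{ and }
      r=\omega\big(\log(\sqrt{\cI}/d)\big).
  \end{cases}
\end{equation}
The first case is clear. In the second, eventually
$2^{\gamma r}\ge(\sqrt{\cI}/d)^2$, and then the left-hand side is at most $2d$.

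\subsection{AWGN Channels}

Here $T=O(\cI)$ and $U_T\ge\cI$ is known exactly, so Theorems 1--3 of \cite{YW}
follow at once. Conditions involving $k$ are always imposed for every $k$.

\begin{cor}
\label{cor:awgn}
DMLE satisfies \eqref{eq:C} if $R_k\to\infty$, and \eqref{eq:O} if
$R_k=\omega(\log\cI)$. LT-DMLE satisfies \eqref{eq:C} if $d_k\to\infty$ and
$d_k=o(\cI)$, and \eqref{eq:O} if $d_k=o(\sqrt{\cI})$ and
$r_V=\omega(\log(\sqrt{\cI}/d_k))$.
\end{cor}
\begin{IEEEproof}
Apply Lemma~\ref{lem:ratio} with $\tilde U=U_T$. Bound $\E[D]$ by
\eqref{eq:once} for DMLE, and by Lemma~\ref{lem:track} and \eqref{eq:rate} for
LT-DMLE.
\end{IEEEproof}

\subsection{Fading Channels}

The only further ingredient is an upper bound on the mean stopping time. One
sensor is enough to provide it.

\begin{lem}
\label{lem:time}
Let $c\triangleq\E[\min(U_1^1,1)]>0$. The time $T$ in \eqref{eq:stop} is almost
surely finite, and
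\[
  c\,\E[T]\le1+\cI+e_1+\frac{\cI\alpha}{e_1}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The next two theorems contain Theorems 6 and 7 of \cite{YW}.

\begin{thm}
\label{thm:C}
If $d_k,e_k\to\infty$ and $d_k,e_k=o(\cI)$, then LT-dsDMLE satisfies
\eqref{eq:C}. In particular, it is asymptotically unbiased and consistent.
\end{thm}

\begin{thm}
\label{thm:O}
If
\[
  d_k=o(\sqrt{\cI}),\quad r_V=\omega\big(\log(\sqrt{\cI}/d_k)\big),\quad
  e_k=o(\sqrt{\cI}),\quad r_U=\omega\big(\log(\sqrt{\cI}/e_k)\big),
\]
then LT-dsDMLE satisfies \eqref{eq:O}. That is,
$\sqrt{U_T}\,(\tilde x-x)\overset{d}{\to}\cN(0,1)$, both given the gains and
unconditionally.
\end{thm}
\begin{IEEEproof}
See Appendix D for both theorems.
\end{IEEEproof}

Theorem 7 of \cite{YW} also assumes $e_k\to\infty$, which turns out to be
unnecessary. The same argument gives Theorems 4 and 5 of \cite{YW}.

\begin{cor}
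\label{cor:single}
LT-sDMLE satisfies \eqref{eq:C} if $e_k$ is as in Theorem~\ref{thm:C} and
$R_k\to\infty$. It satisfies \eqref{eq:O} if $e_k$ and $r_U$ are as in
Theorem~\ref{thm:O} and $R_k=\omega(\log\cI)$.
\end{cor}
\begin{IEEEproof}
In Appendix D, bound the error in $V^k$ by \eqref{eq:once} instead of
Lemma~\ref{lem:track}.
\end{IEEEproof}

Table~\ref{tab:compare} shows what each lemma replaces. No step estimates the
time between messages or the excess of $\tilde U_T$ over $\cI$. The drift of
$V^k$ plays no role either, which is why $x=0$ is allowed. Non-identically
distributed increments do not arise, because we bound the errors
unconditionally. The conditional limit law then comes from \eqref{eq:G}.

\begin{table}[t]
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\begin{tabular}{|p{3.3cm}|p{8cm}|p{1.6cm}|}
\hline
Quantity & Argument in \cite{YW} & Here\\
\hline
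Stopping time & Strong law for renewal processes and the order of the mean
sampling interval (Appendices D, E) & Lemma~\ref{lem:time}\\
\hline
Error in $U_T$ & Renewal--reward theorem (Appendices F, I) &
Lemma~\ref{lem:track}\\
\hline
Error in $V_T$ & Smith's law of large numbers, an auxiliary sampler, and two
uses of Smith's renewal theorem (Appendices J, K) & Lemma~\ref{lem:track}\\
\hline
Score term and $U_T/\tilde U_T$ & Two-sided bounds on $\tilde U_T$ combined with
the renewal estimates (Appendices G--I) & Lemma~\ref{lem:ratio}\\
\hline
\end{tabular}
\end{table}

Allowing $\gamma<1$ in \eqref{eq:Q} matters for Rayleigh fading, the model
simulated in \cite{YW}. There $\Delta U_t^k$ is exponential with some mean
$\lambda$. The moment generating function of $\Delta V_t^k$ is
\[
  \frac{1}{1-\lambda xs-\lambda s^2/2}
  =\frac{1}{(1-\lambda_+s)(1+\lambda_-s)}
\]
for some $\lambda_\pm>0$, so $\Delta V_t^k$ has the law of a difference of two
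independent exponential variables. By lack of memory, every overshoot is, given
the sign of the message, exponential with mean $\lambda$, $\lambda_+$ or
$\lambda_-$. A fixed range $\theta_k$ therefore leaves a mean error of at least
$\lambda\exp(-\theta_k/\lambda)$, however many bits are sent. Instead, fix
$\Lambda\ge\max(\lambda,\lambda_+,\lambda_-)$ and use the range $\Lambda r$ with
$r$ bits. The mean error is then at most
$\Lambda r2^{-r}+\Lambda\exp(-r)$ for every threshold. So \eqref{eq:Q} holds for
any $\gamma<1$, and both theorems apply with unchanged rate conditions.

Finally, \cite[Appendix~J]{YW} uses the quantizer bound for $V^k$ with the gains
held fixed. Under that stronger hypothesis our limits hold for almost every gain
sequence. This supplement is not used in the proofs of the theorems.

\begin{prop}
\label{prop:as}
Suppose in addition that $\bE[\delta_1^{V,k}]\le\beta$ almost surely, and let
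$\cI\to\infty$ through the integers. Then \eqref{eq:C} in Theorem~\ref{thm:C}
and \eqref{eq:O} in Theorem~\ref{thm:O} also hold almost surely.
\end{prop}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

The asymptotic optimality of the level-triggered estimator of Yilmaz and Wang
follows from two pathwise message counts and the exact normality of the
centralized estimator. The same three lemmas give Theorems 1--7 of \cite{YW};
its remaining two theorems concern uniform sampling and are not treated here.
Lemma~\ref{lem:track} assumes neither Gaussian noise nor independent increments,
so it is also available for other level-triggered schemes.

\section*{Appendix A: Proof of Lemma \ref{lem:ratio}}

Put $\rho\triangleq U_T/\tilde U$ and
$\xi\triangleq\big[(\tilde V-V_T)-x(\tilde U-U_T)\big]/\sqrt{\tilde U}$. By
\eqref{eq:G} and $\tilde U\ge\cI$,
\[
  \sqrt{\tilde U}\,(\tilde x-x)=\sqrt\rho\,G+\xi,\qquad
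  |\rho-1|\le\frac{D}{\cI},\qquad
  |\xi|\le(1+|x|)\frac{D}{\sqrt{\cI}} .
\]
The Cauchy--Schwarz inequality gives $\E[\sqrt\rho\,|G|]\le\sqrt{\E[\rho]}$.
Hence
\[
  \E|\tilde x-x|\le\sqrt{\frac{1+\E[D]/\cI}{\cI}}+(1+|x|)\frac{\E[D]}{\cI},
\]
which proves the first claim.

If $\E[D]=o(\sqrt{\cI})$, then $\rho\to1$ and $\xi\to0$ in probability. So
$W-G=(\rho-1)G+\sqrt\rho\,\xi\to0$ in probability. Since $G$ is standard normal
given $\cH$ and $\Phi$ is $1$-Lipschitz, for every $\eta>0$
\[
  \sup_s\big|\bP(W\le s)-\Phi(s)\big|\le\eta+\bP(|W-G|>\eta).
\]
Take expectations, let $\cI\to\infty$, and then let $\eta\to0$.
\hfill$\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:track}}

The event $\{N_T\ge n-1\}=\{t_{n-1}\le T\}$ belongs to $\cF_{t_{n-1}}$, and
$\{T\ge t\}$ belongs to $\cF_{t-1}$. Summing nonnegative terms, and using the
second inequality in \eqref{eq:path}, we get
\begin{align*}
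  \E\Big[\sum_{n=1}^{N_T}\delta_n\Big]
  &\le\sum_{n\ge1}\E\big[\delta_n\ind{N_T\ge n-1}\big]
   \le\varepsilon\,\big(1+\E[N_T]\big),\\
  d\,\E[N_T]
  &\le\sum_{t\ge1}\E\big[|\Delta Z_t|\ind{T\ge t}\big]\le\mu\,\E[T].
\end{align*}
Substitute these into the first inequality in \eqref{eq:path}.
\hfill$\blacksquare$

\section*{Appendix C: Proof of Lemma \ref{lem:time}}

Every message about $U^k$ raises $\tilde U$ by at least $e_k$. Sensor $1$ would
send infinitely many of them if never stopped, so $T$ is finite. Since
$\tilde U_{T-1}^1\le\tilde U_{T-1}<\cI$, it has sent fewer than $\cI/e_1$ by
time $T-1$. By \eqref{eq:path},
\[
  U_{T-1}^1\le\cI+e_1+\sum_{1\le n\le\cI/e_1}\delta_n^{U,1}.
\]
The sum has a deterministic number of terms, each of mean at most $\alpha$. As
$\{T\ge t\}$ is independent of $\Delta U_t^1$,
\[
  c\,\E[T]=\E\Big[\sum_{t=1}^T\min(\Delta U_t^1,1)\Big]
  \le1+\E\big[U_{T-1}^1\big]\le1+\cI+e_1+\frac{\cI\alpha}{e_1}.
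\]
\hfill$\blacksquare$

\section*{Appendix D: Proof of Theorems \ref{thm:C} and \ref{thm:O}}

Under either set of conditions, Lemma~\ref{lem:time} and \eqref{eq:rate} give
$\E[T]=O(\cI)$. Take $\tilde U=\tilde U_T\ge\cI$ and
$\tilde V=\sum_k\tilde V_T^k$ in Lemma~\ref{lem:ratio}. Applying
Lemma~\ref{lem:track} to the $2K$ local processes yields
\[
  \E[D]=O\Big(1+\sum_{k=1}^K\Big[e_k+\frac{\cI\,2^{-\gamma r_U}}{e_k}
  +d_k+\frac{\cI\,2^{-\gamma r_V}}{d_k}\Big]\Big).
\]
By \eqref{eq:rate}, this is $o(\cI)$ under the conditions of
Theorem~\ref{thm:C}, and $o(\sqrt{\cI})$ under those of Theorem~\ref{thm:O}.
Lemma~\ref{lem:ratio} now gives both theorems. \hfill$\blacksquare$

\section*{Appendix E: Proof of Proposition \ref{prop:as}}

Let $b\triangleq\cI$ for Theorem~\ref{thm:C} and $b\triangleq\sqrt{\cI}$ for
Theorem~\ref{thm:O}. It suffices to show that $\bE[D]=o(b)$ almost surely, since
Appendix A then applies with the gains held fixed.

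We first note that the added hypothesis forces the gains to be bounded. Shifting
a centered Gaussian variable cannot reduce its mean absolute value, so by
\eqref{eq:first}
\[
  \sqrt{2U_1^k/\pi}\le\bE|V_1^k|\le d_k+\phi_k+\beta .
\]
Reading this at one fixed $\cI$ shows that all $\Delta U_t^k$ are almost surely
at most a constant $A$. The overshoots of $U^k$ are then at most $A$, so
$\delta_n^{U,k}\le\max(A,\ell)$, where $\ell$ is half the cell width. As $\ell$
is also the smallest quantizer output, $\ell\le A+\delta_1^{U,k}$. Taking
expectations gives $\ell\le A+C$. Thus $\delta_n^{U,k}\le B\triangleq A+C$.

As in Appendix C, sensor $k$ sends fewer than $\cI/e_k$ messages about $U^k$
before time $T$, and hence at most $m\triangleq\lceil\cI/e_k\rceil$ by time $T$.
The errors are i.i.d.\ by \eqref{eq:restart}, and $\exp(s)\le1+2s$ on $[0,1]$.
Therefore $\E\exp\big(B^{-1}\sum_{n\le m}\delta_n^{U,k}\big)\le\exp(2m\alpha/B)$,
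and Markov's inequality gives
\[
  \Pro\Big(\sum_{n=1}^m\delta_n^{U,k}>2m\alpha+2B\ln\cI\Big)\le\cI^{-2}.
\]
By the Borel--Cantelli lemma, \eqref{eq:path} and \eqref{eq:rate}, almost surely
$\max_{t\le T}|\tilde U_t-U_t|=o(b)$. In particular $U_{T-1}=O(\cI)$. The strong
law of large numbers gives $\inf_{t\ge1}U_t/t>0$, so $T=O(\cI)$ almost surely.

By stationarity, for almost every gain sequence the added hypothesis holds for
all of its time shifts and all integers $\cI$. Fix such a sequence. The argument
for \eqref{eq:restart} gives $\bE[\delta_n^{V,k}\mid\cF_{t_{n-1}}]\le\beta$.
Also $\bE\big[|\Delta V_t^k|\mid\cF_{t-1}\big]\le|x|A+\sqrt A$. Applying
Lemma~\ref{lem:track} under $\bP$, and then \eqref{eq:rate}, we obtain
$\bE|\tilde V_T^k-V_T^k|=o(b)$. Hence $\bE[D]=o(b)$ almost surely.
\hfill$\blacksquare$

\end{document}
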